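# Near-Optimal Asynchronous Incremental Descent under Independent Random Delays

Claude

*Autonomous unpublished manuscript*

Abstract— **A coordinator minimizes a strongly convex sum of $M$ smooth convex functions, each held by one worker. The workers never idle. Their job times are independent, with a known common law that is bounded below and has a bounded moment of order larger than one. We bound the optimal running time from above and below in terms of $s\sqrt{\delta(s)}$, where $\delta(s)$ is the probability that a worker stays silent for time $s$. The upper bound is attained by a nested accelerated method that continues without its slow workers. The lower bound holds for all randomized algorithms. For ill-conditioned problems and high accuracy, the bounds agree up to $M^{o(1)}$ and logarithmic factors for power-law job times, and for outages that keep at least logarithmically many workers down. In these cases the cost of waiting for the slowest worker can be reduced by a factor of up to about $M$, and by no more.**

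## I. Introduction

When a data set is split among many machines, some of them are almost always slow or temporarily unreachable. While a machine is silent, its part of the objective cannot be evaluated. How much time must such stragglers cost?

Aytekin, Feyzmahdavian and Johansson [1] studied a parameter server in which each worker returns its result and at once receives the current iterate. Their incremental block-coordinate method converges linearly to a neighborhood of the optimum, with a step-size that does not depend on the delays. Its iteration bound, however, grows linearly with the largest delay. Aggregated gradients remove the residual error but keep this factor [2]. The method of [3] needs $O(\kappa\ln(1/\varepsilon))$ epochs, where $\kappa$ is the condition number and every worker must report in every epoch.

For a fixed delay $\tau$, the product $\tau\sqrt\kappa$ is unavoidable [4]; see [5] for momentum methods in that setting. For workers with different data and deterministic speeds, the known optimal time complexities are also governed by the slowest worker [6]–[8]. The largest delay becomes irrelevant if all workers sample the same data [9]. Random job times with partitioned data were treated in [10], for memoryless times and without acceleration. We know of no result that identifies how the optimal accelerated rate depends on a general delay distribution when the data are partitioned.

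This paper gives such a result. Suppose that each component is $L$-smooth and that their sum is $L_f$-smooth and $\mu$-strongly convex. Under the assumptions of Section II, and for $L\ge M\mu$ and small $\varepsilon$, our upper and lower bounds both take the form

$$\Big(\sqrt{L_f/\mu}+\max_s s\sqrt{\delta(s)}\,\sqrt{L/\mu}\Big)\ln\frac1\varepsilon .$$

The upper bound carries an extra factor $M^{o(1)}\ln\kappa$ and maximizes over $M\delta(s)\gtrsim1$. The lower bound maximizes over $M\delta(s)\gtrsim\ln M$. Long delays are thus discounted by the square root of the fraction of workers they affect, and they multiply the smoothness of a single component.

The algorithm builds on the accelerated proximal point method [11], recursive preconditioning [12], and proximal steps with stored gradients [13]. The lower bound starts from Nesterov's chain [14] and uses random rotations as in [15]. We hide each link of the chain with masks that sum to zero, as in secure aggregation [16]. Our certificate of slow progress is modeled on interpolation in Fock space [17].

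Section II presents the algorithm and its guarantee. Section III compares it with every other method. Section IV evaluates the bounds for specific delay laws, and Section V concludes. The two theorems are proved in the Appendix.

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[M]=\{1,\dots,M\}$, and $(a)_+=\max\{a,0\}$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Every convex $L$-smooth function $g$ satisfies [14, Theorem 2.1.5]

$$\tfrac1L\|\nabla g(x)-\nabla g(x')\|^2\le\langle\nabla g(x)-\nabla g(x'),x-x'\rangle. \tag{1}$$

If $F$ is $\chi$-strongly convex and $\gamma>0$, its *envelope*

$$\varphi(w)=\min_x\{F(x)/\gamma+\|x-w\|^2/2\} \tag{2}$$

is $1$-smooth and $\chi/(\chi+\gamma)$-strongly convex, and has the same minimizer as $F$. The minimum in (2) is attained at $w-\nabla\varphi(w)$.

A *table* is a tuple $y=(y_1,\dots,y_M)$ of vectors in $\mathbb R^n$. Its sum is $\Sigma y$, and $y_S$ is the table with the entries outside $S$ set to zero. We use the inner-product norms

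$$\|y\|_\lambda^2=\frac1L\sum_{m=1}^M\|y_m\|^2+\frac1\lambda\|\Sigma y\|^2 .$$

## II. An Asynchronous Incremental Algorithm for Random Delays

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\sum_{m=1}^Mf_m(x),$$

with solution $x^\star$, under the following assumptions:

**A1)** Each $f_m$ is convex and $L$-smooth.

**A2)** The function $f$ is $L_f$-smooth.

**A3)** The function $f$ is $\mu$-strongly convex.

Throughout, $M\ge2$, $4\mu\le L\le L_f\le ML$, and $\kappa=L_f/\mu$.

Worker $m$ repeatedly *contacts* the coordinator. At each contact it delivers $\nabla f_m$ at the point received at its previous contact, if any, and receives a new point. The interval between two contacts is a *job*. This is the exchange described in [1], with one block of variables.

**A4)** The contact times form independent stationary renewal processes, which depend neither on the functions nor on the coordinator. The job time $D$ satisfies $D\ge1$ and $\mathbb ED^\alpha\le\sigma$ for constants $\alpha>1$ and $\sigma$.

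By stationarity, a worker makes no contact in a given interval of length $s$ with probability

$$\delta(s)=\frac{\mathbb E(D-s)_+}{\mathbb ED}\le\sigma s^{1-\alpha}. \tag{3}$$

Let $\nu_-=1/(24\sigma)$, and define

$$\Theta(\nu)=\max\{s\sqrt{\delta(s)}:s\in\mathbb N,\ M\delta(s)\ge\nu\},\qquad \tau=\min\{s\in\mathbb N:M\delta(s)<\nu_-\},$$

with $\max\emptyset=0$. The number $\tau$ plays the role of the largest delay.

The coordinator may randomize. It knows $M,L,L_f,\mu$, the accuracy $\varepsilon\in(0,1)$, and the law of $D$. Let $T^\star(\varepsilon)$ be the infimum of the times by which some coordinator, on every problem satisfying A1)–A3) in any dimension, outputs a point $x$ with

$$\mathbb P\{\|x-x^\star\|^2\le\varepsilon\|x(0)-x^\star\|^2\}\ge2/3 .$$

The algorithm replaces the functions of slow workers by linear ones. For $A\subseteq[M]$, let $\mathcal P(A,\lambda,c,y)$ be the problem

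$$\underset{x}{\text{minimize}}\quad\sum_{m\in A}f_m(x)+\sum_{m\notin A}\langle y_m,x\rangle+\frac\lambda2\|x-c\|^2 .$$

If $\hat x$ is its minimizer, its *solution table* $\hat y$ has entries $\nabla f_m(\hat x)$ on $A$ and $y_m$ elsewhere. Thus $\hat x=c-\Sigma\hat y/\lambda$.

Linearizing a random fraction of the workers changes the solution little if that fraction is well below $\lambda/(\lambda+L)$. We therefore use a hierarchy of levels. Fast levels are strongly regularized and drop many workers, while slow levels are weakly regularized and drop few.

With $\Theta=\Theta(\nu_-)$, the parameters are

$$r=2^{12}e^{\sqrt{\ln M}},\quad\theta=r^{-1/2},\quad\rho=\theta^3/128,\quad\eta=r^{-5},\quad K=\lceil40\sqrt r\ln r\rceil,$$

$$u=\Big\lceil\max\Big\{(8K\sigma/\eta^2)^{\frac1{\alpha-1}},\ 8\Theta\sqrt{\sigma K^3L/L_f}\Big\}\Big\rceil .$$

Let $d\ge0$ be the least integer with $2u(2K)^d>\tau$. Put $s_{d+1}=u$ and

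$$s_j=2u(2K)^{d-j},\qquad\lambda_j=r^{j-d}L_f/\eta^2,\qquad j=0,\dots,d .$$

All workers must be dropped with equal probability. To arrange this, attach a *tag* $D_{m,t}$ to worker $m$ and slot $[t,t+1)$, for each integer $t\ge0$. At most one job of that worker starts in the slot. If one does, the tag is its duration. Otherwise the coordinator draws the tag from the law of $D$.

Whether a job starts in a slot is determined by the first contact and the earlier tags. Hence the tags are i.i.d. and independent of the first contacts. By time $t+1+h$, the coordinator knows whether $D_{m,t}>h$.

A worker is *late* for a level-$j$ call started at time $t_0$ if $D_{m,t}>s_{j+1}$ for some $t\in[t_0-s_j,t_0+s_j)$.

---

**Algorithm 1** $\mathrm{PASS}_j(A,c,y)$, started at integer time $t_0$

1. Set $y^0=y$ and $x^0=z^0=c-\Sigma y/\lambda_j$.
2. If $j=d$, hand out $x^0$ during $[t_0,t_0+s_d)$. Replace $y_m$ by $\nabla f_m(x^0)$ for each $m\in A$ that is not late, and return the table.
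3. Otherwise, for $k=0,\dots,K$, let $A_k$ denote the set of $m\in A$ with $D_{m,t}\le s_{j+1}$ for all $t\in[t_0-s_j,\ t_0+2ks_{j+1})$.
4. For $k=0,\dots,K-1$:
   - Set $w^k=(x^k+\theta z^k)/(1+\theta)$ and $c^k=(c+(r-1)w^k)/r$.
   - At time $t_0+(2k+1)s_{j+1}$, start $\tilde y=\mathrm{PASS}_{j+1}(A_k,c^k,y^k)$.
   - Let $y^{k+1}$ equal $\tilde y$ on $A_{k+1}$ and $y$ elsewhere.
   - Set $x^{k+1}=c^k-\Sigma y^{k+1}/\lambda_{j+1}$ and $z^{k+1}=x^k+(x^{k+1}-x^k)/\theta$.
5. Return $y^K$.

---

Call a time $t_0\in\{2s_0,4s_0,\dots\}$ *clear* if all first contacts precede $t_0-s_0$, and $t+1+D_{m,t}\le t_0$ for all $m$ and all $t<t_0-s_0$.

---

**Algorithm 2** Nested Asynchronous Incremental Descent

1. Set $\theta_0=\sqrt{\mu/(\mu+\lambda_0)}$. Let $J$ be the least integer with $\rho^J\le\theta_0^3/64$.
2. Hand out $x(0)$ whenever no other point is prescribed. Set $x^0=z^0=x(0)$ and $y^0_m=\nabla f_m(x(0))$. This table is available by the first clear time.
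3. For $k=0,1,\dots$:
   - Set $w^k=(x^k+\theta_0z^k)/(1+\theta_0)$.
   - Obtain $y^{k+1}$ from $y^k$ by applying $\mathrm{PASS}_0([M],w^k,\cdot)$ at each of the next $J$ clear times.
   - Set $x^{k+1}=w^k-\Sigma y^{k+1}/\lambda_0$ and $z^{k+1}=x^k+(x^{k+1}-x^k)/\theta_0$.

---

**Theorem 1:** Under A1)–A4), Algorithm 2 achieves

$$T^\star(\varepsilon)\le C_M\Big(\sqrt{\frac{L_f}\mu}+\Theta(\nu_-)\sqrt{\frac L\mu}+\tau\Big)\ln\kappa\,\ln\frac\kappa\varepsilon, \tag{4}$$

where $C_M$ depends only on $M,\alpha,\sigma$, and $C_M=M^{o(1)}$ as $M\to\infty$.

*Proof:* See Appendix A. ∎

In (4), the delay $\tau$ is added to $\sqrt\kappa$ instead of multiplying it. Moreover, $\Theta(\nu_-)^2\le\mathbb ED^3$, so the middle term is of no larger order than the first when the third moment is bounded. No similarity between the components is assumed.

## III. Efficiency Comparison with Arbitrary Algorithms

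We next show that the expression $s\sqrt{\delta(s)L/\mu}$ is inherent in the problem.

**Theorem 2:** Under A4),

$$T^\star(\varepsilon)\ge\frac1{12}\sqrt{\frac{L_f}\mu}\ln\frac1{4\varepsilon}-1. \tag{5}$$

Moreover, for every $s\in\mathbb N$ with $\delta(s)>0$ and $M\delta(s)\ge8\ln s$,

$$T^\star(\varepsilon)\ge\frac{s\sqrt{\delta(s)}}{128}\sqrt{\frac L\mu}\ln\frac1{4\varepsilon}-s. \tag{6}$$

Both bounds hold already for quadratic components of sufficiently large dimension.

*Proof:* See Appendix B. ∎

In the instance behind (6), every link of a chain is shared among all workers. Each share is masked, and the masks cancel only in the complete sum. Any sufficiently large set of silent workers therefore obstructs every link, so the instance need not know who will be silent.

**Corollary 1:** Assume A1)–A4) and $L\ge M\mu$, and let $\nu_+=1+8\ln(\sigma M)/(\alpha-1)$. There are absolute constants $c_0,\varepsilon_0>0$ such that, for $\varepsilon\le\min\{\varepsilon_0,1/\kappa\}$,

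$$c_0\Big(\sqrt\kappa+\Theta(\nu_+)\sqrt{\frac L\mu}\Big)\le\frac{T^\star(\varepsilon)}{\ln(1/\varepsilon)}\le M^{o(1)}\Big(\sqrt\kappa+\Theta(\nu_-)\sqrt{\frac L\mu}\Big)\ln\kappa .$$

*Proof:* If $M\delta(s)\ge\nu_+$, then $s\le(\sigma M)^{1/(\alpha-1)}$ by (3), so (6) applies. Also $\delta(s)L\ge\mu$, so the subtracted terms in (5) and (6) are absorbed for small $\varepsilon$. For the upper bound, the definitions give $\tau\le1+\Theta(\nu_-)\sqrt{24\sigma M}$. ∎

*Remark 1:* The block updates of [1] cannot avoid Theorem 2. Take $B$ blocks $x_1,\dots,x_B$, put $\bar x=\sum_bx_b/\sqrt B$, and replace $f_m$ by

$$f_m(\bar x)+\frac\mu{2M}\Big(\sum_b\|x_b\|^2-\|\bar x\|^2\Big).$$

This only adds a known quadratic on an orthogonal subspace, so the problem is no easier. Yet all its block Lipschitz constants are at most $\mu+L_f/B$.

## IV. Examples

Assume the hypotheses of Corollary 1. We write $T^\star\approx G$ if $T^\star(\varepsilon)/(G\ln(1/\varepsilon))$ lies between $M^{-o(1)}$ and $M^{o(1)}\ln\kappa$.

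*Finite variance.* If $\alpha=2$, then (3) gives $\tau=O(M)$ and $\Theta(\nu_-)^2\le\sigma\tau$. For $L_f=ML$ we obtain $T^\star\approx\sqrt\kappa$, as for the accelerated gradient method without stragglers.

*Power laws.* Let $\mathbb P\{D>s\}=s^{-a}$ for $s\ge1$, with $a>1$ fixed. Then $\delta(s)=s^{1-a}/a$, and the two sides of Corollary 1 agree:

$$T^\star\approx\sqrt{L_f/\mu}+M^{\frac{(3-a)_+}{2(a-1)}}\sqrt{L/\mu}.$$

For $L_f=ML$ this becomes

$$T^\star\approx M^{\frac{(2-a)_+}{a-1}}\sqrt\kappa .$$

Hearing from all workers takes time of order $M^{1/(a-1)}$. For $a\le2$, the optimal time per accelerated step is smaller by a factor of about $M$. Stragglers have a polynomial cost precisely for $a<2$ when $L_f=ML$, and precisely for $a<3$ when $L_f=L$.

*Outages.* Let $D$ equal an even integer $S$ with probability $p\le S^{-\alpha}$, and $1$ otherwise. The fraction of workers in an outage is of order $\phi=pS$. If $M\phi\ge4\nu_+$, then $\Theta(\nu_+)$ and $\Theta(\nu_-)$ both lie in $[S\sqrt\phi/4,\ S\sqrt\phi]$. Hence

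$$T^\star\approx\sqrt{L_f/\mu}+S\sqrt{\phi L/\mu}.$$

If also $L_f=ML$ and $M\phi=M^{o(1)}$, then $T^\star\approx(1+S/M)\sqrt\kappa$.

## V. Conclusions

For partitioned data and independent random job times, we have bounded the cost of stragglers from both sides through $s\sqrt{\delta(s)}$. In the ill-conditioned, high-accuracy regime, the bounds nearly match for the delay laws of Section IV. They can differ for a law whose dominant delays affect between a constant and a logarithmic number of workers.

Unlike the method of [1], ours uses the law of the delays. Its constants are also large, and we make no claim about practical performance. The lower bound assumes that the coordinator cannot prevent a stall by idling or restarting a worker. Removing the dependence on the law, and the factor $M^{o(1)}\ln\kappa$, remains open.

## Appendix

The proof of Theorem 1 rests on two lemmas.

**Lemma 1:** Let $\hat y$ be the solution table of $\mathcal P(A,\lambda,c,y)$.

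(a) Replacing $c$ by $c'$ changes $\hat y$ by at most $\sqrt\lambda\|c'-c\|$ in $\|\cdot\|_\lambda$.

(b) For $S\subseteq A$, replacing $A$ by $A\setminus S$ changes $\hat y$ by at most $\|(y-\hat y)_S\|_\lambda$ in $\|\cdot\|_\lambda$.

(c) If $S$ contains each element of $A$ independently with probability $p$, and the fixed table $v$ vanishes outside $A$, then $\mathbb E\|v_S\|_\lambda^2\le p(1+L/\lambda)\|v\|_\lambda^2$.

*Proof:* Let $\Delta$ be the change of the solution table. In (a), the minimizer moves by $c'-c-\Sigma\Delta/\lambda$. Summing (1) over $A$ gives

$$\|\Delta\|_\lambda^2\le\langle\Sigma\Delta,c'-c\rangle\le\sqrt\lambda\,\|\Delta\|_\lambda\|c'-c\|.$$

In (b), put $v=(y-\hat y)_S$. Then $\Delta=v$ on $S$, and the minimizer moves by $-\Sigma\Delta/\lambda$. Summing (1) over $A\setminus S$ gives

$$\frac1L\sum_{m\in A\setminus S}\|\Delta_m\|^2\le\frac1\lambda\langle\Sigma v-\Sigma\Delta,\Sigma\Delta\rangle .$$

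Adding $\sum_{m\in S}\|v_m\|^2/L$ to both sides yields $\|\Delta\|_\lambda^2\le\langle v,\Delta\rangle_\lambda$, which proves (b). Part (c) follows from

$$\mathbb E\|\Sigma v_S\|^2=p(1-p)\sum_m\|v_m\|^2+p^2\|\Sigma v\|^2 .\qquad∎$$

For a norm $|\cdot|$ on tables, write $N(v)=(\mathbb E|v|^2)^{1/2}$.

**Lemma 2:** Let $\theta\in(0,1]$. Let $\varphi$ be $1$-smooth and $\theta^2$-strongly convex with minimizer $\hat x$, and let $Y$ be a $1$-Lipschitz map from $\mathbb R^n$ to tables. Both may be random. Suppose that

$$w^k=\frac{x^k+\theta z^k}{1+\theta},\qquad z^{k+1}=x^k+\frac{x^{k+1}-x^k}\theta,$$

$$\|x^{k+1}-w^k+\nabla\varphi(w^k)\|\le|y^{k+1}-Y(w^k)|. \tag{7}$$

Put $\Psi_k=2(\varphi(x^k)-\varphi(\hat x))+\theta^2\|z^k-\hat x\|^2$ and

$$a_k=\sqrt{\mathbb E\Psi_k},\quad b_k=N(y^k-Y(\hat x)),\quad e_k=N(y^{k+1}-Y(w^k)),\quad V_k=a_k+\frac{\theta^2}4b_k .$$

If $e_k\le\frac{\theta^3}{64}(b_k+a_k/\theta)+\zeta$ at every step, then $V_k\le\exp(-\theta k/8)V_0+16\zeta/\theta$.

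*Proof:* Drop the index $k$ and put $g=\nabla\varphi(w)$. The exact step is $x^+=w-g$ and $z^+=(1-\theta)z+\theta w-g/\theta$. It satisfies $\varphi(x^+)\le\varphi(w)-\|g\|^2/2$. Since $\theta(z-w)=w-x$,

$$\begin{aligned}\theta^2\|z^+-\hat x\|^2\le{}&(1-\theta)\theta^2\|z-\hat x\|^2+\theta^3\|w-\hat x\|^2+\|g\|^2\\&+2\langle g,(1-\theta)(x-w)+\theta(\hat x-w)\rangle .\end{aligned}$$

Convexity between $w$ and $x$, and strong convexity between $w$ and $\hat x$, give $\Psi^+\le(1-\theta)\Psi$.

The function $\sqrt{2(\varphi-\varphi(\hat x))}$ is $1$-Lipschitz, and an error in $x^+$ causes the same error in $\theta z^+$. Thus $a_{k+1}\le(1-\theta/2)a_k+\sqrt2e_k$. The points $x^k$ and $z^k$, and hence $w^k$, lie within $\sqrt{\Psi_k}/\theta$ of $\hat x$. Therefore

$$N(Y(w^k)-Y(\hat x))\le a_k/\theta \tag{8}$$

and $b_{k+1}\le e_k+a_k/\theta$. Since $b_k+a_k/\theta\le4V_k/\theta^2$, we obtain

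$$V_{k+1}\le(1-\theta/4)V_k+2e_k\le(1-\theta/8)V_k+2\zeta .\qquad∎$$

### A. Proof of Theorem 1

*Step 1: Few workers are late.* We claim that the probability $p_j$ of being late for a level-$j$ call satisfies

$$p_j(1+L/\lambda_j)\le\eta^2. \tag{9}$$

Put $h=s_{j+1}\ge u$. A union bound gives

$$p_j\le4Kh\,\mathbb P\{D>h\}\le4K\sigma u^{1-\alpha}\le\eta^2/2 .$$

This settles $j=d$, where $\lambda_d\ge L$. If $j<d$, then $h$ is even, and $h\le\tau$ by the minimality of $d$. Hence $\delta(h/2)\le4\Theta^2/h^2$, and

$$\mathbb P\{D>h\}\le2\sigma\delta(h/2)/h\le8\sigma\Theta^2/h^3 .$$

Since $(2K)^2\ge r$, we also have $h^2\lambda_j\ge u^2L_f/(K\eta)^2$. Therefore

$$p_jL/\lambda_j\le32\sigma K^3\Theta^2L\eta^2/(u^2L_f)\le\eta^2/2,$$

which proves (9).

*Step 2: The timetable is feasible.* A level-$j$ call at time $t_0$ is *admissible* if:

- its input is determined by the first contacts and the tags with $t<t_0-s_j$;
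- each worker in $A$ made its first contact before $t_0-s_j$, and by time $t_0$ has completed all jobs begun before $t_0-s_j$.

We show by downward induction that an admissible call returns by time $t_0+s_j+s_{j+1}$. We also show that its output depends only on its input and on which tags in $[t_0-s_j,t_0+s_j)$ exceed the thresholds $s_{j+1},\dots,s_{d+1}$. Given the input, there are then finitely many outcomes, so all moments below are finite.

For $j=d$, a worker in $A$ that is not late receives $x^0$ by time $t_0+u$ and answers by $t_0+2u$. Lateness is known by $t_0+3u$.

For $j<d$, let $t_k=t_0+(2k+1)s_{j+1}$. The set $A_k$ is known at time $t_k$, and by then its members have completed all jobs begun before $t_k-s_{j+1}$. By induction the preceding inner call has returned, and it used only tags before $t_k-s_{j+1}$. So each inner call is admissible, and $y^K$ is available at $t_K=t_0+s_j+s_{j+1}$.

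By construction, every call leaves unchanged the entries of late workers and of workers outside $A$.

*Step 3: Each call contracts.* Consider an admissible call with output $y^+$, and condition on the first contacts and the tags before $t_0-s_j$. Let $\lambda=\lambda_j$, let $\hat y$ be the solution table of $\mathcal P(A,\lambda,c,y)$, and put $R=\|y-\hat y\|_\lambda$. We prove by downward induction that

$$\mathbb E\|y^+-\hat y\|_\lambda^2\le\rho^2R^2. \tag{10}$$

Let $j=d$. The point $x^0$ is within $R/\sqrt\lambda$ of the minimizer. Let $v$ have ent$\nabla f_m(x^0)$ on $A$ and $y_m$ elsewhere. Every partial sum of the convex $f_m$ is $L_f$-smooth, so (1) gives

$$\|v-\hat y\|_\lambda^2\le(L_f/\lambda+L_f^2/\lambda^2)R^2\le4\eta^2R^2 .$$

We have $y^+=v+(y-v)_S$, where $S\subseteq A$ is the set of late workers. By Lemma 1(c) and (9), the root-mean-square error is at most $4\eta R\le\rho R$.

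Now let $j<d$. Put $\lambda'=r\lambda$ and $|v|=\|v\|_{\lambda'}/\sqrt{\lambda'}$. Let $Y_k(w)$ be the solution table of

$$\mathcal P\big(A_k,\lambda',(c+(r-1)w)/r,y\big).$$

We view the whole loop as an inexact method for the problem $\mathcal P(A_K,\lambda,c,y)$, although $A_K$ is known only at the end. Let $\hat x$ be the minimizer of that problem, let $\varphi$ be the envelope of its objective with $\gamma=(r-1)\lambda$, and put $Y=Y_K$.

Then $\varphi$ is $\theta^2$-strongly convex, and $Y(\hat x)$ is the solution table of that problem. The map $Y$ is $1$-Lipschitz by Lemma 1(a). Since $w^k-\nabla\varphi(w^k)=c^k-\Sigma Y(w^k)/\lambda'$, inequality (7) holds. We use the notation of Lemma 2.

The workers in $S_k=A_k\setminus A_{k+1}$ are late for the $k$th inner call, so $\tilde y=y^k$ on $S_k$. Consequently,

$$y^{k+1}-Y(w^k)=\big[\tilde y-Y_k(w^k)\big]+(y-y^k)_{S_k}+\big[Y_k(w^k)-Y(w^k)\big]. \tag{11}$$

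Condition on the tags before $t_k-s_{j+1}$, which determine $A_k$, $w^k$ and $y^k$. Each of the sets $S_k$ and $A_k\setminus A_K$ then contains the members of $A_k$ independently, with a common probability of at most $p_j$. The tables $y-y^k$ and $y-Y_k(w^k)$ vanish outside $A_k$.

Put $g_k=N(Y_k(w^k)-Y(w^k))$. Lemma 1(b) and (c), with (8) and (9), give

$$g_k\le\eta N(y-Y_k(w^k))\le\eta(b_0+a_k/\theta+g_k),$$

so $g_k\le2\eta(b_0+a_k/\theta)$. Apply the induction hypothesis to the first term of (11), and Lemma 1(c) to the second. As $4\eta\le\rho$,

$$e_k\le\rho(b_k+a_k/\theta+g_k)+\eta(b_0+b_k)+g_k\le2\rho(b_k+a_k/\theta)+5\eta b_0 .$$

Lemma 2 thus applies with $\zeta=5\eta b_0$. From $\|x^0-\hat x\|\le r|y-Y(\hat x)|$ we get $V_0\le2rb_0$. Since $\exp(-\theta K/8)\le r^{-5}$ and $r\ge2^{12}$,

$$b_K\le4r\,(2r^{-4}+80r^{-9/2})\,b_0\le13r^{-3}b_0 .$$

Lemma 1(b) and (c), applied to $A\setminus A_K$, give $\mathbb E\|Y(\hat x)-\hat y\|_\lambda^2\le\eta^2R^2$. Using $\|\cdot\|_{\lambda'}\le\|\cdot\|_\lambda\le\sqrt r\|\cdot\|_{\lambda'}$, we find $\sqrt{\lambda'}\,b_0\le2R$ and

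$$\big(\mathbb E\|y^K-\hat y\|_\lambda^2\big)^{1/2}\le\sqrt{r\lambda'}\,b_K+\eta R\le27r^{-5/2}R\le\rho R .$$

This proves (10).

*Step 4: The outer loop.* Whether $t_0$ is clear is known at time $t_0$, and depends only on the first contacts and the tags before $t_0-s_0$. All calls in Algorithm 2 are therefore admissible. Since $s_0\ge\tau+1$, a candidate time fails to be clear with probability at most

$$M\delta(s_0)+M\sum_{i\ge s_0}\mathbb P\{D>i\}\le2\sigma M\delta(\tau)<1/12 .$$

By Markov's inequality, with probability at least $5/6$, at least $kJ$ of the first $2kJ$ candidate times are clear. In that event $x^k$ is available by time $(4kJ+2)s_0$. On the complementary event, and for the analysis only, replace the remaining calls by exact solutions.

Apply Lemma 2 with $\theta_0$, with the envelope of $f$ for $\gamma=\lambda_0$, and with $|v|=\|v\|_{\lambda_0}/\sqrt{\lambda_0}$. Let $Y(w)$ be the solution table of $\mathcal P([M],\lambda_0,w,\cdot)$. By (8), (10) and the choice of $J$, we may take $\zeta=0$. Inequality (1) gives $V_0\le(2+L_f/\lambda_0)\|x(0)-x^\star\|$, and $\mathbb E\|x^k-x^\star\|^2\le V_k^2/\theta_0^2$. Thus

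$$k=\Big\lceil\frac8{\theta_0}\ln\frac{2+L_f/\lambda_0}{\theta_0\sqrt{\varepsilon/6}}\Big\rceil$$

and a second use of Markov's inequality give success probability at least $2/3$.

By (3), $\ln\tau=O(\ln M)$, so $d=O(\sqrt{\ln M})$. Also $L_f/\lambda_0\le r^d$ and $\theta_0^{-2}\le2r^{10}\kappa$. Hence $J=O(\ln(M\kappa))$ and $k=O(\theta_0^{-1}\ln(M\kappa/\varepsilon))$. Finally,

$$\frac{s_0}{\theta_0}\le s_0+s_0\sqrt{\lambda_0/\mu}\le2u+2K\tau+2u\,r^5(82\ln r)^d\sqrt\kappa .$$

The quantities $r$, $K$ and $(82\ln r)^d$ are all $M^{o(1)}$, and $u\le M^{o(1)}(1+\Theta\sqrt{L/L_f})$. This yields (4). ∎

### B. Proof of Theorem 2

Fix a time $T$ and let $x(0)=0$. We first prove (6), writing $\delta=\delta(s)$.

*Step 1: The instance.* In $E=\mathbb R^M$, let $e_0=\mathbf 1/\sqrt M$, and let $c_m$ be the $m$th unit vector minus $\mathbf 1/M$. Put

$$\beta^2=\frac\delta{4M},\qquad a_m=\beta e_0+c_m,\qquad\Lambda=\frac{LM\beta^2}4=\frac{\delta L}{16}.$$

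We work in the Hilbert space $\mathcal H=\bigoplus_{i\ge0}E^{\otimes i}$, and write $\Omega$ for the unit vector of $E^{\otimes0}$. For $a\in E$, let $S_av=v\otimes a$. This operator appends a factor, and its adjoint $S_a^\top$ removes the last factor. Define

$$f_m(x)=\frac L8\|\beta x-S_{a_m}^\top x\|^2+\frac{\Lambda(\langle\Omega,x\rangle-1)^2+\mu\|x\|^2}{2M}.$$

The masks $c_m$ sum to zero, so

$$f(x)=\frac\Lambda2\|x-S_{e_0}^\top x\|^2+\frac\Lambda2(\langle\Omega,x\rangle-1)^2+\frac L8\sum_m\|S_{c_m}^\top x\|^2+\frac\mu2\|x\|^2 .$$

Since $(1+2\beta)^2\le3$, the smoothness constant of $f_m$ is at most $3L/4+(\Lambda+\mu)/M\le L$. Since $\sum_mc_mc_m^\top\preceq I$, that of $f$ is at most $5\Lambda+L/4+\mu\le L$. Thus A1)–A3) hold.

Let $q\in(0,1)$ solve $(1-q)^2/q=\mu/\Lambda$. Then

$$\ln(1/q)\le q^{-1/2}-q^{1/2}=\sqrt{\mu/\Lambda}. \tag{12}$$

Put $z=qe_0$ and $\xi=\sum_{i\ge0}z^{\otimes i}$. We have $S_{c_m}^\top\xi=0$, $S_{e_0}^\top\xi=q\xi$ and $qS_{e_0}\xi=\xi-\Omega$. Hence $\nabla f(q\xi)=(\mu q-\Lambda(1-q)^2)\xi=0$, and $x^\star=q\xi$.

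*Step 2: The span of the gradients.* Given the contact times, let $\mathcal V(t)$ be the smallest increasing family of subspaces such that $\nabla f_m(\mathcal V(t'))\subseteq\mathcal V(t)$ whenever worker $m$ has a job from $t'\ge0$ to $t$.

Cover $(0,T]$ by $\lceil T/s\rceil$ consecutive left-open intervals of length $s$. An interval in which at least $\delta M/2$ workers are silent is a *long period*. Split every other interval into $s$ *short periods* of length one. Let $Q$ be the total number of periods.

By the Chernoff bound, an interval is split with probability at most $e^{-\delta M/8}\le1/s$. So $\mathbb EQ\le2(T/s+1)$, and

$$\mathbb P\{Q\le Q_0\}\ge3/4,\qquad Q_0=8(T/s+1). \tag{13}$$

For a long period $j$, let $W$ be the set of workers that make contact in it. Let $E_j=\operatorname{span}\{a_m:m\in W\}$, with orthogonal projection $P_j$. Define $h\in E$ by $h_m=1$ on $W$ and $h_m=-|W|/(M-|W|)$ elsewhere. Then $h\perp e_0$ and $e_0-\beta h\perp E_j$. Therefore

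$$\|P_je_0\|^2\le\beta^2\|h\|^2=\frac{\beta^2M|W|}{M-|W|}\le\frac12. \tag{14}$$

Let $\mathcal G_j$ be spanned by $\Omega$ and the elementary tensors whose factors can be labeled, in nondecreasing order, by periods in $\{1,\dots,j\}$ so that:

- a factor labeled by a long period $i$ lies in $E_i$;
- each short period labels at most one factor.

This space is invariant under every $S_a^\top$. The vector $\nabla f_m(v)$ is a linear combination of $\Omega$, $v$, $S_{a_m}^\top v$, $S_{a_m}v$ and $S_{a_m}S_{a_m}^\top v$. A job that ends in a short period began before that period, because $D\ge1$. Induction over the replies now shows that $\mathcal V(t)\subseteq\mathcal G_j$ during period $j$.

*Step 3: The solution is far from this span.* Define

$$\omega_j=\begin{cases}\sum_{i\ge0}(P_jz)^{\otimes i}\otimes(z-P_jz),&\text{if period $j$ is long},\\ z\otimes z,&\text{if period $j$ is short},\end{cases}$$

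and $\psi=\omega_1\otimes\cdots\otimes\omega_Q\otimes\xi$. For a short period, $\|\omega_j\|^2=q^4$. For a long one, (14) gives

$$\|\omega_j\|^2=\frac{q^2-\|P_jz\|^2}{1-\|P_jz\|^2}\ge\frac{q^2}{2-q^2}\ge q^4 .$$

Expand $\psi$ into elementary tensors. Distinct terms are orthogonal: either their lengths differ, or at some position one has the factor $P_jz$ and the other has $z-P_jz$. Every factor is an orthogonal projection of $z$, so the inner product of a term with $\xi$ equals its squared norm. Hence

$$\langle\psi,\xi\rangle=\|\psi\|^2=\|\xi\|^2\prod_j\|\omega_j\|^2\ge q^{4Q}\|\xi\|^2 .$$

We claim that $\psi\perp\mathcal G_Q$. Suppose that a term of $\psi$ has nonzero inner product with a labeled tensor. We show by induction that the label at the last position occupied by $\omega_j$ exceeds $j$. By the previous step of the induction, all labels at the positions of $\omega_j$ are at least $j$. If period $j$ is long, the last of them is not $j$, because $z-P_jz\perp E_j$. If it is short, the two labels cannot both be $j$. For $j=Q$ we obtain a label above $Q$, a contradiction. It follows that

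$$\operatorname{dist}(x^\star,\mathcal V(T))\ge q^{2Q}\|x^\star\|.$$

Now restrict all $f_m$ to tensors of length at most $\ell>T+2$. Assumptions A1)–A3) persist. The spaces $\mathcal V(t)$, $t\le T$, are unchanged, because each job adds at most one factor and lasts at least one time unit. By strong convexity, the restricted minimizer $\bar x$ tends to $x^\star$ as $\ell\to\infty$. Choose $\ell$ so that $\|\bar x-x^\star\|\le\frac14q^{2Q_0}\|x^\star\|$. Whenever $Q\le Q_0$,

$$\operatorname{dist}(\bar x,\mathcal V(T))\ge\tfrac35q^{2Q_0}\|\bar x\|. \tag{15}$$

*Step 4: Arbitrary algorithms.* Up to constants, write the restricted functions as $\frac12x^\top H_mx-b_m^\top x$ on $\mathbb R^{n_0}$. For matrices $Z\in\mathbb R^{n_0\times p}$ and a fixed unit vector $u_0\in\mathbb R^p$, put

$$F_m(Z)=\tfrac12\operatorname{tr}(Z^\top H_mZ)-b_m^\top Zu_0 .$$

These functions satisfy A1)–A3) in the Frobenius norm, and their sum is minimized at $\bar xu_0^\top$. The coordinator faces the functions $F_m\circ O$, where $O$ is a uniformly random orthogonal map of $\mathbb R^{n_0p}$, independent of the contact times.

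Condition on the contact times and the coordinator's private randomness. Treat its output as one more query, so that there are at most $M(T+1)+1$ queries.

We maintain a subspace $U\subseteq\mathbb R^p$, initially zero. Let $\Pi$ be the projection onto $U^\perp$, and put $u=\Pi u_0$. At time $t$, reveal to the coordinator the restriction of $O^\top$ to

$$\mathcal K=\{Z:Z\Pi=vu^\top\text{ for some }v\in\mathcal V(t)\}.$$

For a query $x$, write $Ox=Z_0+Z_1$ with $Z_0\in\mathcal K$ and $Z_1\perp\mathcal K$. Reveal $Z_1$, add its row space to $U$, and reveal $O^\top$ on the enlarged $\mathcal K$. Then $Z=Ox$ satisfies $Z\Pi=vu^\top$ for some $v\in\mathcal V(t)$. This identity survives later enlargements of $U$. Since

$$\nabla F_m(Z)\Pi=\nabla f_m(v)u^\top,$$

the reply lies in $O^\top\mathcal K$ when it is delivered. It is therefore determined by the revealed information.

Each revelation evaluates $O$ or $O^\top$ on vectors determined by earlier revelations. By invariance of the uniform measure, $O^\top$ thus remains a uniformly random isometry from $\mathcal K^\perp$ onto $(O^\top\mathcal K)^\perp$. Each nonzero $Z_1$ consequently has the direction of a standard Gaussian element of $\mathcal K^\perp$.

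With $\hat u=u/\|u\|$, such an element equals $g\hat u^\top+G$. Here $g$ is standard Gaussian in $\mathcal V(t)^\perp$, and $G$ has $n_0$ independent standard Gaussian rows in $(U+\mathbb Ru)^\perp$. The squared length of the projection of $\hat u$ onto its row space is

$$\max_{a\ne0}\frac{\langle a,g\rangle^2}{\langle a,g\rangle^2+\|G^\top a\|^2}\le\frac{\|g\|^2}{\lambda_{\min}(GG^\top)} .$$

The dimensions $n_0$ and $\dim U$, and the number of queries, are bounded independently of $p$. As $p\to\infty$, we have $GG^\top/p\to I$ in probability. Hence the final $\|u\|$ tends to one in probability, uniformly over coordinators and contact times. Choose $p$ so that $\|u\|\ge5/6$ with probability at least $3/4$.

The output $Z=Ox$ satisfies

$$\|Z-\bar xu_0^\top\|\ge\|(Z-\bar xu_0^\top)\Pi\|\ge\|u\|\operatorname{dist}(\bar x,\mathcal V(T)).$$

By (13) and (15), the relative squared error is at least $q^{4Q_0}/4$ with probability at least $1/2$. By averaging, the same holds for some fixed $O$. Success with probability $2/3$ therefore requires, by (12),

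$$\ln\frac1{4\varepsilon}\le4Q_0\sqrt{\mu/\Lambda}. \tag{16}$$

Substituting $Q_0=8(T/s+1)$ and $\Lambda=\delta L/16$ gives (6).

For (5), use the same construction with $c_m=0$ and $\beta^2=L_f/(2ML)$, so that $\Lambda=L_f/8$. Now $f_m=f/M$, and the smoothness constant of $f$ is at most $5\Lambda+\mu\le L_f\le ML$, so A1)–A3) hold. Take all periods to be short, with $Q_0=T+1$. Then (16) gives (5). ∎
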